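\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}

\title{\textbf{The Memory Cost of Meta-Learning Linear Representations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
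\begin{document}
\maketitle

\begin{abstract}
A meta-learner trains on many tasks but returns only what they have in common. We ask whether it can afford to forget the individual tasks while it trains. In the model of Tripuraneni, Jin and Jordan, $t$ regression tasks in $\R^d$ share an $r$-dimensional subspace. Their method-of-moments estimator keeps nothing about individual tasks and recovers the subspace from $n$ samples with squared error $\tO(d/(n\nu^2))$, where $\nu\le 1/r$ measures task diversity. Estimators with access to the whole data set improve this to $d/(n\nu)$ once each task has enough samples. We show that the improvement must be paid for in memory. When samples from different tasks arrive interleaved, we determine up to logarithmic factors the minimax error of learners that make $p$ passes with $S$ bits, both for feature recovery and for transfer to a new task. The unconstrained rate requires $pS=\Omega(tr)$, although the output has only $dr$ entries. If $pS\le \nu r t/\log(e/\nu)$, the method-of-moments rate cannot be improved, however many samples each task has. The lower bounds are unconditional.
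\end{abstract}

\section{Introduction}
\label{sec:intro}

Shared representations are trained in two ways. Multi-task methods fit the representation together with a separate output layer, or head, for each training task. Episodic methods look at a few samples from one task, update the representation, and move on. The second approach is attractive when tasks are numerous, since its state does not grow with their number and the training heads would be discarded anyway. The statistical price of this economy is not understood, even for linear features.

We study the question in the model of \citet{tjj}. An unknown matrix $B\in\R^{d\times r}$ has orthonormal columns, and the tasks have unknown heads $\alpha_1,\dots,\alpha_t\in\R^r$. The data are $n$ triples $(\tau_i,x_i,y_i)$ with
\begin{equation}\label{eq:model}
y_i=x_i^\top B\alpha_{\tau_i}+\epsilon_i,
\end{equation}
where the task label $\tau_i$ is uniform on $\{1,\dots,t\}$. The goals are to recover the column space of $B$ and then to learn a new task $\beta_\star=B\alpha_\star$ from $n_\star$ further samples.

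For well-conditioned tasks, \citet{tjj} obtain squared subspace error $\tO(dr^2/n)$ by the method of moments, and hence excess risk $\tO(dr^2/n+r/n_\star)$ on the new task. Their lower bound on the squared subspace error is $\Omega(dr/n)$, and the gap widens for ill-conditioned tasks. They compare it to the condition-number gap in sparse regression, which has a computational origin \citep{zwj}. Later work \citep{niu,cck} improved the rate with spectral estimators that first aggregate the samples of each task. The method of moments needs no such aggregation: it reads the data once, in any order, and stores one $d\times d$ matrix.

We show that the gap is computational after all, and that the resource involved is memory. Here is a special case of our results.\footnote{Take $\nu\asymp1/r$ in Theorem~\ref{thm:transfer}, which gives the formal statement.}

\begin{theorem}[Informal]\label{thm:informal}
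Let the tasks be well conditioned and let $n\ge tr$. Consider learners that make $p$ passes over the training data with $S\ge\tilde\Omega(dr)$ bits of memory, and then receive $n_\star$ samples from a new task. Their minimax excess prediction error is
\[
\tilde\Theta\left(\min\left\{1,\ \frac{d}{n_\star},\ \frac{dr^2}{n\,(1+\min\{r,\ pS/t\})}+\frac{r}{n_\star}\right\}\right).
\]
\end{theorem}

The first two terms come from ignoring the training data. In the third, memory enters only through the number of bits \emph{per training task}. With at most one bit per task, the bound of \citet{tjj} is optimal up to logarithms, even if $S$ is far larger than $d^2$. Removing the extra factor of $r$ takes about $r$ bits per task, which is the cost of storing every head to constant precision. Our contributions are to:
\begin{itemize}[leftmargin=.5cm]
\item Prove a lower bound for feature recovery that holds for any number of passes and samples, for ill-conditioned tasks, and for episodes of any size (Section~\ref{sec:lower}).
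\item Match it up to logarithmic factors in the model \eqref{eq:model}, using a power method that stores a random sketch of the heads (Section~\ref{sec:upper}).
\item Extend both bounds to prediction on a new task, with no restriction on how the learner uses its final state (Section~\ref{sec:test}).
\end{itemize}

\subsection{Related Work}

Without memory constraints, the model \eqref{eq:model} and its variants have been studied by many authors \citep{tjj,du,kong,collins,theku,duchi}. \citet{niu} proved the lower bound $d/(n\nu)+dt/(n\nu)^2$ on the squared subspace error and matched it for well-conditioned tasks. \citet{cck} showed that this rate is attainable for ill-conditioned tasks as well. It is the case $S=\infty$ of our formula. Their second term reflects a shortage of samples within each task and is negligible once $n/t\gg1/\nu$. Our obstruction persists for arbitrarily large $n/t$. We know of no earlier tradeoff between memory and accuracy for this model.

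Memory lower bounds are known for sparse and low-noise regression \citep{sd,ssv}, parity learning \citep{raz}, correlation detection \citep{ds} and tensor PCA \citep{dh}. The closest results concern interleaved streams. \citet{bgw} and \citet{bgl} treat many interleaved coins, the latter with several passes. \citet{bbs} treat one-pass classification with many subpopulations. In those problems the learner must answer a question about each component. Here the heads are nuisance parameters, and the dimension of the target does not depend on $t$. In this respect our problem resembles uniformity testing with limited memory \citep{dgkr}, where the information lies in coincidences between distant samples.

We use several existing ideas. Cutting a stream into blocks to obtain a communication protocol is standard \citep{ds,dh}. Bounding the Fisher information of a transcript is due to \citet{bho}, and converting it to mutual information by a log-Sobolev inequality is due to \citet{aras}. The vector case of Lemma~\ref{lem:bilinear} is an infinitesimal form of an inequality of \citet{hlps} on the communication needed to estimate a correlation; we give a direct proof and a matrix version. The new step is to express the score of the multi-task model as a sum of such correlations and a small remainder. Our algorithm adapts the streaming power method \citep{mcj,hp} and the device of multiplying two independent estimates of each task \citep{kong,duchi,niu}.

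\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\fn{\cdot}$ for the Frobenius norm, and $\sigma_r(\cdot)$ for the $r$th largest singular value. Subspaces are compared in the metric $\sin\theta(\hat B,B)=\norm{(I-\hat B\hat B^\top)B}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which we also denote by $c$ and $C$. Tildes hide powers of $\log(2ndt)$.

To cover episodic training, we allow several consecutive samples to share a task.

\begin{assumption}[Sampling]\label{as:data}
The stream consists of $n/q$ episodes of $q$ consecutive samples. Each episode has one task label, drawn independently and uniformly from $\{1,\dots,t\}$. The responses follow \eqref{eq:model}, with independent $x_i\sim\cN(0,I_d)$ and $\epsilon_i\sim\cN(0,1)$.
\end{assumption}

The case $q=1$ is the uniform task sampling model of \citet{tjj}.

\begin{assumption}[Normalization and Diversity]\label{as:task}
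The matrix $A=(\alpha_1,\dots,\alpha_t)^\top$ satisfies $\frac12\le\norm{\alpha_j}\le1$ for all $j$, and $\sigma_r(A^\top A/t)\ge\nu$.
\end{assumption}

This forces $\nu\le1/r$. The tasks are well conditioned when $\nu\asymp1/r$.

\begin{definition}
A \emph{$(p,S)$-learner} has a state in $\{0,1\}^S$ and reads the stream $p$ times in the same order. Each new state is an arbitrary measurable function of the old state, the current triple $(\tau_i,x_i,y_i)$, the position and pass number, and a read-only random string $\omega$ independent of the data. The output is a function of the final state and $\omega$.
\end{definition}

The learner knows $n,d,r,t,q,\nu$. Neither $\omega$ nor the scratch space used within one update counts toward $S$. Our results are stated in terms of
\[
\mu=\min\Big\{1,\frac{pS}{tr}\Big\},\qquad h=\min\Big\{\frac nt,\frac1\nu\Big\},\qquad \ell=\log\frac e\mu .
\]
Roughly, $\mu$ is the fraction of the heads that the learner can hold over all its passes. The quantity $h$ is the number of samples per task, capped at the number needed to estimate the weakest coordinate of a head. All proofs are in the appendices.

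\section{Meta-Train: Learning Features with Bounded Memory}

\subsection{Lower Bound}
\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:data} hold with $2\le r\le d/2$, $t\ge Cr$ and $\nu\le1/(100r)$. Put
\[
\varepsilon^2=\min\left\{1,\ \frac{d}{n\nu^2\,(q+h\mu\ell)}\right\}.
\]
For every $(p,S)$-learner there is a pair $(B,A)$ satisfying Assumption~\ref{as:task} on which $\sin\theta(\hat B,B)\ge c\,\varepsilon$ with probability at least $2/3$.
\end{theorem}

The theorem has three consequences.
\begin{itemize}[leftmargin=.5cm]
\item If $pS\le\nu rt/\log(e/\nu)$, then $h\mu\ell\le2$. For $q=1$ the lower bound on the squared error is then of order $\min\{1,d/(n\nu^2)\}$ for every $n$. This matches \citet[Theorem 3]{tjj}, including the dependence on $\nu$.
\item We always have $\varepsilon^2\ge\min\{1,\frac{d}{n\nu}\cdot\frac1{q\nu+\mu\ell}\}$. So when the rate $d/(n\nu)$ tends to zero, reaching it up to a constant requires either $pS\gtrsim tr$ or $q\gtrsim1/\nu$. The first option is the size of the head matrix in factorized least squares. The second asks that every episode be long enough to estimate its own head.
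\item The difficulty comes from the order of the data. If the samples are sorted by task, the estimator of \citet{niu} can be computed in one pass while storing $O(d^2)$ numbers.
\end{itemize}

To prove the theorem we draw the heads at random and bound the Fisher information about $B$ in the learner's states. The score is essentially $\sum_i\epsilon_i\xi_i\alpha_{\tau_i}^\top$, where $\xi_i$ is the component of $x_i$ orthogonal to $B$. We cut the stream into blocks of $t$ episodes, so that a typical task appears $O(1)$ times in each block. The part of the score that a block can compute by itself accounts for the term $q$. The rest is a correlation between the vectors $\xi_i$ inside the block and variables that can be learned only outside it. Only $2pS$ bits cross the boundary of a block, and the next lemma limits how much of a correlation they can capture.

\begin{lemma}\label{lem:bilinear}
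Let $X\in\R^{L\times D}$ and $G\in\R^{t\times k}$ be independent matrices with i.i.d.\ standard Gaussian entries, where $k\le D$. Let $\Pi$ take at most $e^H$ values, and suppose that $X$ and $G$ are also conditionally independent given $\Pi$. Then for every fixed $\Gamma\in\R^{L\times t}$,
\[
\E\fn{\E[X\mid\Pi]^\top\Gamma G}^2\le4D\norm{\Gamma}^2H .
\]
\end{lemma}

The bound is linear in $H$ and does not depend on $t$, $k$ or the number of rounds of interaction. We apply it to two representations of the score. In the first, the outside variables are the centered heads, which gives the theorem with $1/\nu$ in place of $h$. In the second, an integration by parts replaces the heads by the covariates of other samples from the same task, which gives $n/t$ in place of $h$.

\subsection{Sketched Power Method}
\label{sec:upper}

We now take $q=1$. Algorithm~\ref{alg} maps each sample to a matrix $F_i\in\R^{T\times d}$ whose mean has the columns of $B$ as a basis of its row space. There are two choices:
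\begin{equation}\label{eq:F}
\text{(moments)}\quad F_i=y_i^2(x_ix_i^\top-I_d),\ \ T=d;
\qquad\quad
\text{(sketch)}\quad F_i=y_i\,\Phi e_{\tau_i}x_i^\top,\ \ T\le t .
\end{equation}
Here $\Phi\in\R^{T\times t}$ is a uniformly random matrix with orthonormal rows, read from $\omega$. The first choice is the centered statistic of \citet{tjj}. The second tracks $T$ random linear combinations of the tasks.

\begin{algorithm}[h]
\caption{Power Method for Learning Features from a Stream}\label{alg}
\begin{algorithmic}
\STATE Set $K=1+\lceil\log_2d\rceil$. Cut the stream into $2K$ segments of $N=\lfloor n/(2K)\rfloor$ samples.
\STATE Draw a uniformly random $V\in\R^{d\times r'}$ with orthonormal columns, where $r'=\min\{d,100r\}$.
\FOR{$\kappa=1,\dots,K$}
\STATE $U\leftarrow\sum_{i\in\text{segment }2\kappa-1}F_iV$, \quad then \quad $Y\leftarrow\sum_{i\in\text{segment }2\kappa}F_i^\top U$
\STATE $V\leftarrow$ a $d\times r'$ matrix with orthonormal columns whose span contains the columns of $Y$
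\ENDFOR
\STATE \textbf{return} the top $r$ left singular vectors $\hat B$ of $Y(U^\top U+I)^{-1/2}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:task} hold with $q=1$, and let $p\ge1$ and $S\ge Cdr\log(2ndt)$. For a choice in \eqref{eq:F} that does not depend on $(B,A)$, a finite-precision version of Algorithm~\ref{alg} is a $(p,S)$-learner, and with probability at least $0.9$,
\[
\sin^2\theta(\hat B,B)\le\tO\left(\frac{d}{n\nu^2\,(1+h\mu)}\right).
\]
\end{theorem}

Two aspects of this guarantee deserve mention.
\begin{itemize}[leftmargin=.5cm]
\item It matches Theorem~\ref{thm:lower} up to logarithmic factors as soon as there is room to write $\hat B$ to polynomial precision. In particular, passes and memory are interchangeable up to such factors.
\item Following only $T$ of the tasks would not suffice. Under Assumption~\ref{as:task}, a direction of $B$ may be carried by a $\nu$ fraction of the tasks, and a subsample can miss all of them. The sketch preserves every direction.
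\end{itemize}

The analysis tracks $\sigma_r(B^\top V)$, which doubles in each round until it reaches $1/3$. We treat the two multiplications in a round separately, so that the largest singular value of $A$ does not enter the bound.

\section{Meta-Test: Limits of Transfer to a New Task}
\label{sec:test}

A lower bound for subspace recovery does not by itself limit transfer, since the learner could store something other than a subspace. We therefore let the predictor $\hat\beta$ be any function of the final state, of $\omega$, and of $n_\star\ge1$ samples $(x,\,x^\top\beta_\star+\epsilon)$ with standard Gaussian $x$ and $\epsilon$. Its excess prediction error is $\norm{\hat\beta-\beta_\star}^2$. We call $(B,A,\beta_\star)$ \emph{admissible} if Assumption~\ref{as:task} holds and $\beta_\star=B\alpha_\star$ with $\norm{\alpha_\star}\le1$.

\begin{theorem}\label{thm:transfer}
\emph{(a)} Under the conditions of Theorem~\ref{thm:lower}, every $(p,S)$-learner and predictor have an admissible instance on which, with probability at least $2/3$,
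\[
\norm{\hat\beta-\beta_\star}^2\ge c\min\Big\{1,\ \frac d{n_\star},\ \frac{d}{n\nu^2(q+h\mu\ell)}+\frac r{n_\star}\Big\}.
\]
\emph{(b)} Under the conditions of Theorem~\ref{thm:upper}, some $(p,S)$-learner and predictor satisfy, on every admissible instance and with probability at least $2/3$,
\[
\norm{\hat\beta-\beta_\star}^2\le\tO\Big(\min\Big\{1,\ \frac d{n_\star},\ \frac{d}{n\nu^2(1+h\mu)}+\frac r{n_\star}\Big\}\Big).
\]
\end{theorem}

For well-conditioned tasks and $r\ll d$, \citet{tjj} find that transfer improves on the single-task rate $d/n_\star$ when $n/n_\star\gg r^2$. For $q=1$ and $n_\star\ge d$, part (a) shows that this condition is necessary for every learner with $pS\lesssim t/\log r$. With memory for all the heads and $n\ge tr$, the condition weakens to $n/n_\star\gg r$, up to logarithms.

The proof of Theorem~\ref{thm:lower} finds one direction of $B$ about which the learner's state has little information. For part (a) we take that direction as the new task.

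\section{Conclusions}

The method-of-moments guarantee of \citet{tjj} can be improved on interleaved data only with memory or passes that grow with the number of training tasks. We have determined the improvement available at each budget up to logarithmic factors. We have not matched the lower bound for episodes of size $q>1$, and our lower bounds concern a constant signal-to-noise ratio. Both extensions remain open.

\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\noindent\textbf{Notation.} Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $\norm{Y}_{L^s}=(\E|Y|^s)^{1/s}$. We write $u\cx g$ if $\E\varphi(u)\le\E\varphi(g)$ for every convex function $\varphi$. Standard results are stated in Appendix~\ref{app:aux}.

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

Put $k=r-1$, $D=d-r$ and $\lambda=4\nu$. Then $1\le k\le D$, $D\ge d/2$ and $\lambda k\le1/24$. Let $\rho$ be the law $\cN(0,\lambda I_k)$ conditioned on the ball of radius $1/2$. The heads are $\alpha_j=(1/2,a_j)$, where $a_1,\dots,a_t$ are i.i.d.\ with law $\rho$. For $\Delta\in\R^{D\times k}$, write $\R^d=\R\times\R^k\times\R^D$ and define
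\[
B_1(\Delta)=\begin{pmatrix}0\\ I\\ \Delta\end{pmatrix}(I+\Delta^\top\Delta)^{-1/2},\qquad
B_\perp(\Delta)=\begin{pmatrix}0\\ -\Delta^\top\\ I\end{pmatrix}(I+\Delta\Delta^\top)^{-1/2}.
\]
The feature matrix is $B(\Delta)=(e_1,B_1(\Delta))$, and $(B(\Delta),B_\perp(\Delta))$ is orthogonal. When $\Delta$ is random, it is independent of the heads.

Cut the stream into consecutive \emph{blocks} of $t$ episodes, the last of which may be shorter. Let $\Pi_b$ list the states on entering and leaving block $b$ in each pass. It takes at most $2^{2pS}$ values. The \emph{transcript} $\Pi=(\Pi_b)_b$ includes the final state. Finally, let
\[
J=C_1n\nu^2(q+h\mu\ell),
\]
where $C_1$ is the universal constant supplied by Proposition~\ref{prop:score} below.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give $\Delta$ i.i.d.\ $\cN(0,s^2)$ entries, with $s^2=\min\{1/J,1/(100D)\}$. By Lemma~\ref{lem:diverse} and Fact~\ref{fact:rm}, with probability at least $0.98$ Assumption~\ref{as:task} holds and $\norm{\Delta}\le1$. By Lemma~\ref{lem:info}, some column $\Delta e_\iota$ satisfies $I(\Delta e_\iota;\Pi,\omega)\le D/2$.

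If $\norm{\Delta},\norm{\Delta'}\le1$, then
\[
\sin\theta(B(\Delta'),B(\Delta))=\norm{(I+\Delta'\Delta'^\top)^{-1/2}(\Delta-\Delta')(I+\Delta^\top\Delta)^{-1/2}}\ge\tfrac12\norm{\Delta-\Delta'}.
\]
Let $\eta=e^{-7}s\sqrt D$. By the triangle inequality, the set
\[
\{\Delta'e_\iota:\ \norm{\Delta'}\le1,\ \sin\theta(\hat B,B(\Delta'))\le\eta/4\}
\]
has diameter at most $\eta$. It is a function of $(\Pi,\omega)$, so by Lemma~\ref{lem:fano} it contains $\Delta e_\iota$ with probability at most $0.27$. Thus, with probability at least $0.71$, Assumption~\ref{as:task} holds and $\sin\theta(\hat B,B)>\eta/4$. Hence some fixed pair $(B,A)$ satisfying Assumption~\ref{as:task} has $\sin\theta(\hat B,B)>\eta/4$ with probability at least $2/3$. Since $s^2D\asymp\varepsilon^2$, the theorem follows.
\end{proof}

\subsection{Reduction to the Score}

\begin{lemma}\label{lem:diverse}
If $t\ge Cr$, the heads satisfy Assumption~\ref{as:task} with probability at least $0.99$.
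\end{lemma}
\begin{proof}
The norm condition always holds. For $g\sim\cN(0,I_k)$, the event $\norm{g}^2\le1/(4\lambda)$ contains $\{\norm{g}^2\le6k\}$. It therefore has probability at least $5/6$, and its complement contributes at most $\E\norm{g}^4/(6k)\le k/2$ to $\E\norm{g}^2$. Together with rotation invariance, this shows that the vectors $v_j=(1,a_j/\sqrt\lambda)$ have sub-Gaussian norm $O(1)$ and satisfy $\E v_jv_j^\top\succeq I/2$. By Fact~\ref{fact:rm}, $\frac1t\sum_jv_jv_j^\top\succeq I/4$ with probability at least $0.99$. Since $\alpha_j=\operatorname{diag}(1/2,\sqrt\lambda I)v_j$ and $\lambda\le1/4$, we get $\sigma_r(A^\top A/t)\ge\lambda/4=\nu$.
\end{proof}

For fixed $\Delta$, define
\[
z_i=B_1^\top x_i,\qquad \xi_i=B_\perp^\top x_i,\qquad \tilde y_i=y_i-x_{i1}/2=z_i^\top a_{\tau_i}+\epsilon_i .
\]
Let $\Xi\in\R^{n\times D}$ have rows $\xi_i^\top$, and let $W\in\R^{n\times k}$ have rows $\epsilon_ia_{\tau_i}^\top$. The central estimate is the following.

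\begin{proposition}\label{prop:score}
For a universal $C_1$, and for every fixed $\Delta$ and $\omega$, we have $\E\fn{\E[\Xi^\top W\mid\Pi]}^2\le DkJ$.
\end{proposition}

\begin{lemma}\label{lem:info}
If $\Delta$ has i.i.d.\ $\cN(0,s^2)$ entries and $s^2\le1/J$, then $I(\Delta e_\iota;\Pi,\omega)\le D/2$ for some index $\iota$.
\end{lemma}
\begin{proof}
Fix $\omega$ and let $f_\pi=\mathbb P(\Pi=\pi)$, with the heads averaged out. First regard $f_\pi$ as a function of an arbitrary matrix $B_1\in\R^{d\times k}$. The laws of the stream for different $B_1$ are mutually absolutely continuous, so we may restrict attention to those $\pi$ for which $f_\pi$ is positive everywhere. Differentiating the Gaussian density of the responses gives
\[
\nabla_{B_1}f_\pi=\E\Big[\mathbf 1\{\Pi=\pi\}\sum_i\epsilon_ix_ia_{\tau_i}^\top\Big].
\]
Dominated convergence applies, because the gradient conditional on the labels, heads and covariates has norm at most $\sum_i\norm{x_i}$.

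Now move $\Delta$ in a direction $\dot\Delta$. Then $\dot B_1=B_1\Omega+B_\perp\Psi$, where $\Omega$ is skew-symmetric and
\[
\Psi=(I+\Delta\Delta^\top)^{-1/2}\dot\Delta(I+\Delta^\top\Delta)^{-1/2},\qquad\fn{\Psi}\le\fn{\dot\Delta}.
\]
Since $\rho$ is rotation invariant, $f_\pi$ is unchanged when $B_1$ is multiplied on the right by an orthogonal matrix. So the component $B_1\Omega$ does not contribute, and $\fn{\nabla_\Delta f_\pi}\le\fn{\E[\mathbf 1\{\Pi=\pi\}\Xi^\top W]}$. By Proposition~\ref{prop:score},
\[
\sum_\pi\frac{\fn{\nabla_\Delta f_\pi}^2}{f_\pi}\le\E\fn{\E[\Xi^\top W\mid\Pi]}^2\le DkJ .
\]
Average over $\Delta$ and $\omega$, and choose a column $\iota$ whose contribution to the left side is at most $DJ$. Apply Fact~\ref{fact:lsi} to each $f_\pi$ as a function of that column, and sum over $\pi$. With $\Delta_{-\iota}$ denoting the other columns, this gives
\[
I(\Delta e_\iota;\Pi\mid\Delta_{-\iota},\omega)\le s^2DJ/2\le D/2 .
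\]
The column is independent of $(\Delta_{-\iota},\omega)$, so the left side is at least $I(\Delta e_\iota;\Pi,\omega)$.
\end{proof}

\subsection{Information Across Block Boundaries}

For the rest of this appendix, $\Delta$ and $\omega$ are fixed. Let $\cF$ be generated by the labels, the heads and all the variables $(x_{i1},z_i,\epsilon_i)$. The matrix $\Xi$ is standard Gaussian and independent of $\cF$. Let $O_b$ consist of all the labels together with $(x_{i1},z_i,\tilde y_i)$ for $i$ in block $b$. It is $\cF$-measurable. A subscript $b$ on a matrix selects the rows in block $b$. For a square-integrable, $\cF$-measurable $R\in\R^{n\times k}$, define
\[
\bar\Xi_b=\E[\Xi_b\mid\cF,\Pi],\qquad\cI_b(R_b)=\E\fn{\bar\Xi_b^\top R_b}^2 .
\]
The square root of $\cI_b$ is a seminorm, and Jensen's inequality gives
\begin{equation}\label{eq:trivial}
\cI_b(R_b)\le\E\fn{\Xi_b^\top R_b}^2=D\,\E\fn{R_b}^2 .
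\end{equation}

\begin{lemma}\label{lem:blocks}
Given $(\cF,\Pi)$, the matrices $\Xi_b$ are independent, and the conditional law of $\Xi_b$ depends only on $(O_b,\Pi_b)$. Moreover, $\E\fn{\E[\Xi^\top R\mid\Pi]}^2\le\sum_b\cI_b(R_b)$.
\end{lemma}
\begin{proof}
A possible transcript $\pi$ occurs exactly when each block, in each pass, maps the entering state listed in $\pi_b$ to the leaving state listed there. The samples of block $b$ are a function of $(O_b,\Xi_b)$. So, given $\cF$, the event $\{\Pi=\pi\}$ is a product of events $\{\Xi_b\in\mathcal R_b(O_b,\pi_b)\}$. Conditioning a product measure on a product set gives the first claim.

By Jensen's inequality, $\E\fn{\E[\Xi^\top R\mid\Pi]}^2\le\E\fn{\sum_b\bar\Xi_b^\top R_b}^2$. For $b\ne b'$, conditional independence gives
\[
\E\langle\bar\Xi_b^\top R_b,\bar\Xi_{b'}^\top R_{b'}\rangle=\E\langle\Xi_b^\top R_b,\Xi_{b'}^\top R_{b'}\rangle .
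\]
The right side vanishes on conditioning on $\cF$ alone.
\end{proof}

\begin{lemma}\label{lem:cross}
Fix a block $b$ and a $\sigma$-field $\cH$ with $\sigma(O_b)\subseteq\cH\subseteq\cF$. Suppose that, for each $j$, the rows of $R_b$ belonging to task $j$ form a matrix $c_ju_j^\top$. Suppose further that the $c_j$ are $\cH$-measurable, that the $u_j\in\R^k$ are $\cF$-measurable, and that given $\cH$ the $u_j$ are independent with $u_j\cx\cN(0,I_k)$. Then
\[
\cI_b(R_b)\lesssim Dkt\mu\Lambda,\qquad\text{where }\Lambda=\max_j\big\|\,\norm{c_j}^2\big\|_{L^\ell}.
\]
\end{lemma}
\begin{proof}
Convex domination gives $\E[\norm{u_j}^2\mid\cH]\le k$. If $\mu=1$, the claim follows from \eqref{eq:trivial}. So assume $pS=\mu tr\le2\mu tk$.

Split $R_b=R^{\le}+R^{>}$ according to whether $\norm{c_j}^2\le e\Lambda$. Since $\ell\ge1$,
\[
\E\big[\norm{c_j}^2\mathbf 1\{\norm{c_j}^2>e\Lambda\}\big]\le\Lambda^\ell(e\Lambda)^{1-\ell}=\Lambda\mu .
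\]
Hence $\cI_b(R^{>})\le Dkt\mu\Lambda$ by \eqref{eq:trivial}.

Write $R^{\le}=\Gamma U$, where $U\in\R^{t\times k}$ has rows $u_j^\top$. Column $j$ of $\Gamma$ is $c_j\mathbf 1\{\norm{c_j}^2\le e\Lambda\}$, placed in the rows of task $j$. These columns have disjoint supports, so $\norm{\Gamma}^2\le e\Lambda$.

Condition on $\cH$, which fixes $\Gamma$. By Fact~\ref{fact:cx}(b), we can use fresh randomness to generate from each $u_j$ a standard Gaussian vector with conditional mean $u_j$. These vectors form a standard Gaussian matrix $G$, independent of $\Xi_b$, with $\E[G\mid\cF,\Xi]=U$. By Lemma~\ref{lem:blocks}, the law of $\Xi_b$ given $(\cF,\Pi)$ now depends only on $\Pi_b$. So $\bar\Xi_b=\E[\Xi_b\mid\cH,\Pi_b]$, and $\Xi_b$ and $G$ are conditionally independent given $(\cH,\Pi_b)$. Jensen's inequality and Lemma~\ref{lem:bilinear} yield
\[
\E\big[\fn{\bar\Xi_b^\top\Gamma U}^2\mid\cH\big]\le\E\big[\fn{\bar\Xi_b^\top\Gamma G}^2\mid\cH\big]\le4D\cdot e\Lambda\cdot2pS\log2\lesssim Dkt\mu\Lambda.\qedhere
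\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
First let $u,v\sim\cN(0,I_m)$ be independent, and also conditionally independent given $\Pi$. Let $\bar u=\E[u\mid\Pi]$, and let $\Sigma_u,\Sigma_v$ be the conditional covariances. They are positive definite because the conditional laws have densities. Conditioning on $(v,\Pi)$ and then on $\Pi$,
\[
m=\E\langle u,v\rangle^2=\E\langle\bar u,v\rangle^2+\E[v^\top\Sigma_uv]\ge\E\langle\bar u,v\rangle^2+\E\tr(\Sigma_u\Sigma_v).
\]
The inequality $x\ge1+\log x$, applied to the eigenvalues of $\Sigma_u\Sigma_v$, gives
\[
\tr(\Sigma_u\Sigma_v)\ge m+\log\det\Sigma_u+\log\det\Sigma_v .
\]
Gaussians maximize differential entropy for a given covariance, so $-\frac12\E\log\det\Sigma_u\le I(u;\Pi)\le H$, and likewise for $v$. Therefore
\begin{equation}\label{eq:vector}
\E\langle\bar u,v\rangle^2\le4H .
\end{equation}

For the matrix statement, scale so that $\norm{\Gamma}=1$. Let $X'=\Gamma^\top X+(I-\Gamma^\top\Gamma)^{1/2}X''$, where $X''\in\R^{t\times D}$ is a fresh standard Gaussian matrix. Then $X'$ is standard Gaussian and $\E[X'\mid\Pi]=\Gamma^\top\E[X\mid\Pi]$. For a fixed $O\in\R^{D\times k}$ with orthonormal columns, apply \eqref{eq:vector} to $u=X'O$ and $v=G$. This gives
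\[
\E\langle O,\ \E[X\mid\Pi]^\top\Gamma G\rangle^2\le4H .
\]
The entries of a uniformly random $O$ are uncorrelated with variance $1/D$. Averaging over $O$ completes the proof.
\end{proof}

\subsection{Two Representations of the Score}

We need an integration by parts for the prior. On the ball $\norm{a}\le1/2$, define
\[
w(a)=\lambda\big(1-e^{-(1/4-\norm{a}^2)/(2\lambda)}\big)\in[0,\lambda].
\]

\begin{lemma}\label{lem:stein}
Fix the labels. Let $\mathcal J$ be a set of samples from task $j$, let $\mathcal D=(z_i,\tilde y_i)_{i\in\mathcal J}$, and let $\zeta=\sum_{i\in\mathcal J}\epsilon_iz_i$. Then
\[
\E[a_j\mid\mathcal D]=\E[w(a_j)\zeta\mid\mathcal D],\qquad
\E[\epsilon_ia_j\mid\mathcal D]=\E[w(a_j)(\epsilon_i\zeta-z_i)\mid\mathcal D]\quad(i\in\mathcal J).
\]
\end{lemma}
\begin{proof}
Identify $\rho$ with its density. The product $w\rho$ vanishes on the boundary of the ball, and $\nabla(w\rho)=-a\rho$. Hence $\int af\,d\rho=\int w\nabla f\,d\rho$ for smooth $f$. Write $\epsilon_i(a)=\tilde y_i-z_i^\top a$. The likelihood $\mathcal L(a)=\exp(-\frac12\sum_{i\in\mathcal J}\epsilon_i(a)^2)$ has gradient $\mathcal L(a)\sum_{i\in\mathcal J}\epsilon_i(a)z_i$. Take $f=\mathcal L$ and $f=\epsilon_i\mathcal L$, and divide by $\int\mathcal L\,d\rho$.
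\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Consider a block $b$ with $n_b\le qt$ samples, of which $m_j$ belong to task $j$. Since $m_j/q$ is binomial with mean $n_b/(qt)\le1$,
\begin{equation}\label{eq:counts}
\sum_j\E m_j^2\le2qn_b .
\end{equation}
Stack the $z_i^\top$, $\epsilon_i$ and $\tilde y_i$ of these $m_j$ samples into $Z_j\in\R^{m_j\times k}$ and $\bm\epsilon_j,\bm y_j\in\R^{m_j}$. Thus $\bm y_j=Z_ja_j+\bm\epsilon_j$.

We first treat $n>qt$, so that there are at most $2n/(qt)$ blocks. Write $\mathcal T=\E\fn{\E[\Xi^\top W\mid\Pi]}^2$.

\medskip\noindent\textbf{First representation.}
Let $\cH_1=\sigma(O_b)$, and let $\cH_2$ be generated by $O_b$ and the noise variables in block $b$. Let $\hat a_j=\E[a_j\mid\cH_1]$, and let $P_j$ project onto the row space of $Z_j$. The rows of $W_b$ belonging to task $j$ form the matrix
\begin{equation}\label{eq:split}
\bm\epsilon_ja_j^\top=\bm y_j(a_j-\hat a_j)^\top-(Z_ja_j)(a_j-P_ja_j)^\top+\big[\bm y_j\hat a_j^\top-(Z_ja_j)(P_ja_j)^\top\big].
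\end{equation}

Given $\cH_1$, the $a_j$ are independent, and each has a log-concave density with respect to $\cN(0,\lambda I_k)$. By Fact~\ref{fact:cx}(a), Lemma~\ref{lem:cross} applies to the first term of \eqref{eq:split} with $c_j=\sqrt\lambda\,\bm y_j$ and $u_j=(a_j-\hat a_j)/\sqrt\lambda$.

Conditioning on $\cH_2$ reveals $Z_ja_j$, and hence exactly the component $P_ja_j$ of each head. The remaining components $a_j-P_ja_j$ are conditionally independent. Each has the law $\cN(0,\lambda(I-P_j))$ restricted to a centered ball. By Fact~\ref{fact:cx}(a) and the relation $\cN(0,I-P_j)\cx\cN(0,I)$, Lemma~\ref{lem:cross} applies to the second term with $c_j=\sqrt\lambda\,Z_ja_j$ and $u_j=(a_j-P_ja_j)/\sqrt\lambda$.

In both cases, given the labels and heads, $\norm{c_j}^2$ is a $\chi^2_{m_j}$ variable multiplied by at most $5\lambda/4$. Lemma~\ref{lem:chi} gives $\Lambda\lesssim\lambda q\ell$. So each of the first two terms has $\cI_b\lesssim Dk\,qt\,\lambda\mu\ell$.

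For the bracket, condition on the labels. Lemma~\ref{lem:stein} and the inequalities of Jensen and Cauchy--Schwarz give
\[
\E\big[\norm{\bm y_j}^2\norm{\hat a_j}^2\big]\le\lambda^2\,\E\big[\norm{\bm y_j}^2\norm{Z_j^\top\bm\epsilon_j}^2\big]\lesssim\lambda^2km_j^2 .
\]
Here we used that $\norm{Z_j^\top\bm\epsilon_j}^2$ is a product of independent $\chi^2_{m_j}$ and $\chi^2_k$ variables. Next, $P_j$ is a uniformly random projection of rank $\min\{m_j,k\}$, independent of $a_j$. Given $a_j$, we therefore have $\E\norm{P_ja_j}^4\le3m_j^2\norm{a_j}^4/k^2$ and $\E\norm{Z_ja_j}^4\le3m_j^2\norm{a_j}^4$. Since $\E\norm{a_j}^4\le3k^2\lambda^2$,
\[
\E\big[\norm{Z_ja_j}^2\norm{P_ja_j}^2\big]\le9\lambda^2km_j^2 .
\]
By \eqref{eq:trivial} and \eqref{eq:counts}, the bracket has $\cI_b\lesssim Dk\lambda^2qn_b$. Summing over blocks with Lemma~\ref{lem:blocks},
\begin{equation}\label{eq:first}
\mathcal T\lesssim Dkn\lambda^2\,(q+\mu\ell/\lambda).
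\end{equation}

\medskip\noindent\textbf{Second representation.}
Let $W'$ have rows
\[
w(a_{\tau_i})\Big(\epsilon_i\sum_{i':\,\tau_{i'}=\tau_i}\epsilon_{i'}z_{i'}-z_i\Big)^{\!\top},
\]
where the sum runs over the whole stream. By Lemma~\ref{lem:stein}, $W$ and $W'$ have the same conditional mean given the stream. Both $\Xi$ and $\Pi$ are functions of the stream, so $\E[\Xi^\top W\mid\Pi]=\E[\Xi^\top W'\mid\Pi]$. The rows of $W'_b$ belonging to task $j$ form the matrix
\begin{equation}\label{eq:split2}
w(a_j)(\bm\epsilon_j\bm\epsilon_j^\top-I)Z_j+w(a_j)\bm\epsilon_j\zeta_j^\top,
\qquad\zeta_j=\sum_{i\notin b,\ \tau_i=j}\epsilon_iz_i .
\end{equation}
Given the labels, the first term has expected squared Frobenius norm at most $\lambda^2km_j(m_j+1)$. By \eqref{eq:trivial} and \eqref{eq:counts}, it has $\cI_b\lesssim Dk\lambda^2qn_b$.

For the second term, let $\cH_3$ be generated by $O_b$, all the heads and all the noise variables. Put $v_j=\sum_{i\notin b,\,\tau_i=j}\epsilon_i^2$. The vectors $z_i$ outside block $b$ are independent of $\cH_3$. So, given $\cH_3$, the $\zeta_j$ are independent with laws $\cN(0,v_jI_k)$. Apply Lemma~\ref{lem:cross} with $c_j=w(a_j)\sqrt{v_j}\,\bm\epsilon_j$ and $u_j=\zeta_j/\sqrt{v_j}$, where $u_j=0$ if $v_j=0$. By Cauchy--Schwarz and Lemma~\ref{lem:chi},
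\[
\Lambda\le\lambda^2\max_j\big\|\,\norm{\bm\epsilon_j}^2\big\|_{L^{2\ell}}\norm{v_j}_{L^{2\ell}}\lesssim\lambda^2q\ell\,(n/t+q\ell).
\]
Summing over blocks and using $\mu\ell^2\lesssim1$,
\begin{equation}\label{eq:second}
\mathcal T\lesssim Dkn\lambda^2\,(q+\mu\ell\,n/t).
\end{equation}

Since $\lambda=4\nu$, the smaller of \eqref{eq:first} and \eqref{eq:second} is the claimed bound. If $n\le qt$, there is a single block and every $\zeta_j$ in \eqref{eq:split2} is zero. The bound on the first term of \eqref{eq:split2} then gives $\mathcal T\lesssim Dkn\lambda^2q$, which suffices.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

We first describe the implementation. Every entry of every summand added to $U$ or $Y$ is rounded to a multiple of $(n(t+d))^{-3}$. The state holds the previous $Y$, from which $V$ is recomputed at each step. It also holds the current $Y$, the exact Gram matrix of the rounded $U$, and up to $T_0$ rows of $U$.

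With probability at least $0.99$ we have $\sum_i(\norm{x_i}^2+y_i^2)\le100n(d+2)$. On this event every stored number is bounded by a fixed polynomial in $n,d,t$ and takes $O(\log(2ndt))$ bits. We analyze the algorithm with unbounded registers and count overflow as a failure. Since $S\ge Cdr\log(2ndt)$, we may take $T_0\asymp S/(r\log(2ndt))$ with $T_0\ge\max\{d,100r\}$.

If $T\le T_0$, all $K$ rounds fit in one pass. Otherwise, divide the $T$ rows into batches of at most $T_0$. Both $Y$ and $U^\top U$ are sums over rows, so a round can be carried out with one pass per batch. Thus $p$ passes suffice whenever $T\le T_0\max\{1,\lfloor p/K\rfloor\}$. This covers the moment choice, and it covers the sketch with
\begin{equation}\label{eq:T}
T=\min\big\{t,\ T_0\max\{1,\lfloor p/K\rfloor\}\big\}\ge\tilde\Omega(\mu t).
\end{equation}
Each entry receives at most $nt$ rounded summands. So rounding changes $U$, and changes $Y$ given $U$, by at most $1$ in spectral norm.

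Let $\hat M$ denote the sum of the $F_i$ over a segment, and let $M=\E[\hat M\mid\Phi]$. We use the moment choice only if $N\ge r$, and the sketch only if $N\ge t$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varsigma$ be the noise level of Lemma~\ref{lem:noise}, and put $\gamma=\sigma_r(M)/\varsigma$. For the moment choice, $M=2NB(A^\top A/t)B^\top$, so $\gamma^2\ge\tilde\Omega(n\nu^2)$. For the sketch, $M=(N/t)\Phi AB^\top$. By Lemma~\ref{lem:haar}, $\sigma_r(\Phi A)\ge\sqrt{T\nu}/3$ with probability at least $0.99$, and then $\gamma^2\ge\tilde\Omega(n\nu T/t)$. In both cases $M$ has rank $r$ and $M=MBB^\top$. Let $L\in\R^{T\times r}$ be an orthonormal basis of its column space. We claim that
\begin{equation}\label{eq:claim}
\sin\theta(\hat B,B)\le108\,\delta,\qquad\text{where }\delta=\frac{\sqrt d}{\gamma}+\frac{\sqrt{dT}}{\gamma^2}.
\end{equation}
We may assume $\delta\le1/108$.

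Write $\phi=\sigma_r(B^\top V)$. By Lemma~\ref{lem:haar}, the initial $V$ has $\phi\ge\frac13\sqrt{r/d}$ with probability at least $0.99$. Consider any round that begins with this inequality. Let $\hat M,\hat M'$ be the sums over its two segments, and put $Q=U(U^\top U+I)^{-1/2}$.

\emph{First multiplication.} Let $R\in\R^{r'\times r}$ contain the top right singular vectors of $B^\top V$. Then
\[
\binom UI R=\binom L0X+E,\qquad X=L^\top MVR,\qquad\sigma_r(X)\ge\varsigma\gamma\phi .
\]
Apply Lemma~\ref{lem:noise} to the pairs $(L,VR)$ and $(I_T,VR)$. Including the rounding error and the lower block, we get $\norm{(L^\top,0)E}\le2\varsigma\sqrt r$ and $\norm E\le3\varsigma\sqrt T$. Also $\gamma\phi\ge\sqrt r/(3\delta)\ge4\sqrt r$. The matrix $Q$ is the upper block of an orthonormal basis for the column space of $\binom UI$. Lemma~\ref{lem:align} therefore gives $\psi:=\sigma_r(L^\top Q)\ge\frac19\min\{1,\gamma\phi/\sqrt T\}$. By the definition of $\delta$, and since $\phi\le1$,
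\begin{equation}\label{eq:psi}
\gamma\psi\ge\frac{\sqrt d\,\phi}{9\delta}\ge4\sqrt r .
\end{equation}

\emph{Second multiplication.} Put $\tilde Y=Y(U^\top U+I)^{-1/2}=M^\top Q+E'$, and let $R'\in\R^{r'\times r}$ contain the top right singular vectors of $L^\top Q$. Given $\Phi$, the sum $\hat M'$ is independent of $Q$. Lemma~\ref{lem:noise} for the pairs $(QR',B)$ and $(Q,I_d)$ gives $\norm{B^\top E'R'}\le2\varsigma\sqrt r$ and $\norm{E'}\le2\varsigma\sqrt d$, including rounding. Moreover $\sigma_r(B^\top M^\top QR')\ge\varsigma\gamma\psi$. By \eqref{eq:psi} and Lemma~\ref{lem:align} applied to $\tilde YR'$, the new value of $\phi$ is at least
\[
\tfrac13\min\{1,\ \phi/(18\delta)\}\ge\min\{\tfrac13,\ 2\phi\}.
\]

The starting inequality is thus preserved, and the last round begins with $\phi\ge1/3$. In that round \eqref{eq:psi} gives $\sigma_r(M^\top Q)\ge\varsigma\sqrt d/(27\delta)$. The column space of $M^\top Q$ is that of $B$, so
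\[
\sin\theta(\hat B,B)\,\sigma_r(M^\top Q)\le\norm{(I-\hat B\hat B^\top)M^\top Q}\le\sigma_{r+1}(\tilde Y)+\norm{E'}\le4\varsigma\sqrt d .
\]
This proves \eqref{eq:claim}. The failure events are overflow, two uses of Lemma~\ref{lem:haar}, and $4K$ uses of Lemma~\ref{lem:noise}. Their total probability is at most $0.07$.

For the moment choice, $T=d$, and \eqref{eq:claim} together with $\sin\theta\le1$ gives $\sin^2\theta\le\tO(d/(n\nu^2))$. If $N<r$, this bound holds trivially. For the sketch, \eqref{eq:T} and \eqref{eq:claim} give
\[
\sin^2\theta\le\tO\Big(\frac d{n\nu\mu}+\frac{dt}{n^2\nu^2\mu}\Big)=\tO\Big(\frac d{n\nu^2h\mu}\Big).
\]
Use the sketch if $N\ge t$ and $h\mu\ge1$, and use moments otherwise. When $N<t$ we have $h\le n/t\le2K$, so the stated bound holds in every case.
\end{proof}

\begin{lemma}\label{lem:noise}
There is a deterministic $\varsigma\ge1$, with $\varsigma=\tO(\sqrt N)$ for the moment choice and $\varsigma=\tO(\sqrt{N/t})$ for the sketch, such that the following holds. Fix $\Phi$, $P\in\R^{T\times a}$ and $V\in\R^{d\times b}$ with $\norm P,\norm V\le1$, $\min\{a,b\}\le100r$ and $a,b\le t+d$. Then, with probability at least $1-1/(100K)$,
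\[
\norm{P^\top(\hat M-M)V}\le\varsigma\sqrt{\max\{a,b\}} .
\]
\end{lemma}
\begin{proof}
Let $X_i=P^\top F_iV$. Given its label, $y_i$ is Gaussian with variance at most $2$.

For the sketch, put $g_j=P^\top\Phi e_j$. Then $\sum_jg_jg_j^\top\preceq I$ and $\sum_j\norm{g_j}^2\le a$. By Cauchy--Schwarz,
\begin{align*}
\E X_iX_i^\top&=\frac1t\sum_jg_jg_j^\top\,\E[y_i^2\norm{V^\top x_i}^2\mid\tau_i=j]\preceq\frac{Cb}tI,\\
\E X_i^\top X_i&=\frac1t\sum_j\norm{g_j}^2\,\E[y_i^2V^\top x_ix_i^\top V\mid\tau_i=j]\preceq\frac{Ca}tI .
\end{align*}
Also $\norm{X_i}\le|y_i|\norm{V^\top x_i}$, so Gaussian tail bounds give $\E\max_i\norm{X_i}^2=\tO(b)$.

For the moment choice, $X_iX_i^\top\preceq2y_i^4(\norm{V^\top x_i}^2P^\top x_ix_i^\top P+I)$. H\"older's inequality gives $\E X_iX_i^\top\preceq CbI$, and by symmetry $\E X_i^\top X_i\preceq CaI$. Also $\norm{X_i}\le y_i^2(\norm{P^\top x_i}\norm{V^\top x_i}+1)$, so $\E\max_i\norm{X_i}^2=\tO(ab)$.

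Centering decreases the two second-moment matrices and increases $\E\max_i\norm{X_i}^2$ by at most a factor of $4$. By Fact~\ref{fact:tropp}, the mean of $\norm{P^\top(\hat M-M)V}^2$ is $\tO((a+b)N/t)$ for the sketch, since $N\ge t$. It is $\tO((a+b)N)$ for the moment choice, since $\min\{a,b\}\le100N$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:align}
Let $L$ have $r$ orthonormal columns. Let $Z=LX+E$ with $X\in\R^{r\times r}$, $\sigma_r(X)\ge a>0$, $\norm{L^\top E}\le a/2$ and $\norm E\le b$. If $Q$ has orthonormal columns whose span contains the columns of $Z$, then $\sigma_r(L^\top Q)\ge\frac13\min\{1,a/b\}$.
\end{lemma}
\begin{proof}
For a unit vector $v$ we have $\norm{L^\top Zv}\ge a/2$ and $\norm{(I-LL^\top)Zv}\le b$. So the column space of $Z$ has dimension $r$, and every unit vector $z$ in it satisfies $\norm{L^\top z}\ge a/\sqrt{a^2+4b^2}$. Apply the max--min formula for singular values.
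\end{proof}

\section{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
(a) Use the prior of Appendix~\ref{app:lower} with $s^2=\min\{1/J,1/(100D),1/n_\star\}$. Take $\iota$ from Lemma~\ref{lem:info}, and let $\beta_\star=\frac12(0,e_\iota,\Delta e_\iota)$. As in the proof of Theorem~\ref{thm:lower}, the instance is admissible with probability at least $0.98$.

Comparing the law of the new samples with their law at $\Delta e_\iota=0$ shows that they carry at most $n_\star\E\norm{\Delta e_\iota}^2/8\le D/8$ nats about $\Delta e_\iota$. Given $\Delta e_\iota$, they are independent of $(\Pi,\omega)$. So the total information is at most $D/2+D/8\le D$. Apply Lemma~\ref{lem:fano} to the ball of radius $e^{-7}s\sqrt D/2$ centered at twice the last $D$ coordinates of $\hat\beta$. Averaging over the prior as before, we obtain an admissible instance on which, with probability at least $2/3$,
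\[
\norm{\hat\beta-\beta_\star}^2\gtrsim s^2D\asymp\min\{\varepsilon^2,\ d/n_\star\}.
\]

Next, fix any $(B,A)$ satisfying Assumption~\ref{as:task}. Let $\alpha_\star=\frac12(1,g)$, where $g\sim\cN(0,s^2I_k)$ and now $s^2=\min\{1/(100k),1/n_\star\}$. The training stream is independent of $g$. The same argument in dimension $k$ gives an admissible instance with error at least $c\min\{1,r/n_\star\}$. The larger of the two bounds is at least a constant multiple of the claimed one.

(b) Following \citet[Theorem 4]{tjj}, regress the new responses on $\hat B^\top x$, with $\hat B$ from Theorem~\ref{thm:upper}. Given $\hat B$, this is an $r$-dimensional Gaussian linear model with coefficient $\hat B^\top\beta_\star$ and noise variance at most $2$. For $n_\star\ge2r+2$, least squares has mean squared error at most $2r/(n_\star-r-1)\le4r/n_\star$. So, with conditional probability at least $0.9$,
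\[
\norm{\hat\beta-\beta_\star}^2\le\sin^2\theta(\hat B,B)+40r/n_\star .
\]
For smaller $n_\star$, the choice $\hat\beta=0$ satisfies this bound. Replacing $\hat B$ by $I_d$ gives error $O(d/n_\star)$, and $\hat\beta=0$ always has error at most $1$. Use whichever of the three predictors has the best guarantee.
\end{proof}

\section{Auxiliary Results}
\label{app:aux}

\begin{fact}\label{fact:cx}
\emph{(a)} \citep[Theorem 1.1]{harge} If $u$ has a log-concave density with respect to the law of a centered Gaussian vector $g$, then $u-\E u\cx g$.
\emph{(b)} \citep{strassen} If $u\cx g$ are integrable random vectors, there is a coupling with $\E[g\mid u]=u$.
\end{fact}

\begin{fact}[\citep{gross}]\label{fact:lsi}
For $g\sim\cN(0,s^2I)$ and a positive, bounded $C^1$ function $f$,
\[
\E[f(g)\log f(g)]-\E f(g)\log\E f(g)\le\frac{s^2}2\,\E\frac{\norm{\nabla f(g)}^2}{f(g)} .
\]
\end{fact}

\begin{fact}[{\citep[Corollary 5.35 and Remark 5.40]{versh}}]\label{fact:rm}
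For $m\ge r$, all singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. If $v_1,\dots,v_t\in\R^r$ are i.i.d.\ with sub-Gaussian norm $O(1)$ and $t\ge Cr$, then $\norm{\frac1t\sum_jv_jv_j^\top-\E v_1v_1^\top}\le1/4$ with probability at least $0.99$.
\end{fact}

\begin{fact}[{\citep[Theorem I]{tropp}}]\label{fact:tropp}
Let $Z=\sum_iX_i$ be a sum of independent centered $a\times b$ random matrices, and let $v=\max\{\norm{\E ZZ^\top},\norm{\E Z^\top Z}\}$. Then $\E\norm Z^2\lesssim v\log(a+b)+\log^2(a+b)\,\E\max_i\norm{X_i}^2$.
\end{fact}

\begin{lemma}\label{lem:fano}
Let $g\sim\cN(0,s^2I_m)$ and suppose $I(g;\mathcal D)\le m$. If a set $\mathcal K$ is a function of $\mathcal D$ and has diameter at most $e^{-7}s\sqrt m$, then $\mathbb P(g\in\mathcal K)\le0.27$.
\end{lemma}
\begin{proof}
The density of $g$ is at most $(2\pi s^2)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So under the product of the marginals of $g$ and $\mathcal D$, the event has probability at most $e^{-6.5m}$. Data processing for relative entropy gives $m\ge6.5m\,\mathbb P(g\in\mathcal K)-\log2$.
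\end{proof}

\begin{lemma}\label{lem:chi}
Let $m$ be binomial with mean at most $a$, and let $Y$ be $\chi^2_{qm}$ given $m$. Then $\norm Y_{L^s}\lesssim q(a+s)$ for all $s\ge1$.
\end{lemma}
\begin{proof}
We have $\E e^{Y/(4q)}=\E(1-\frac1{2q})^{-qm/2}\le\E2^{m/2}\le e^a$. Hence $\mathbb P(Y>4q(a+u))\le e^{-u}$ for all $u\ge0$. Integrating this tail gives the claim.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $\Phi\in\R^{T\times m}$ be uniformly random with orthonormal rows, where $T\ge\min\{m,100r\}$. For a fixed $L\in\R^{m\times r}$ with orthonormal columns, $\sigma_r(\Phi L)\ge\frac13\sqrt{T/m}$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
The case $T=m$ is immediate, so let $T\ge100r$. The matrix $\Phi L$ has the law of $G_1(G^\top G)^{-1/2}$, where $G\in\R^{m\times r}$ is standard Gaussian and $G_1$ consists of its first $T$ rows. Fact~\ref{fact:rm} with $u=4$ gives $\sigma_r(G_1)\ge\sqrt T/2$ and $\norm G\le3\sqrt m/2$, except with probability $4e^{-8}$.
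\end{proof}

\end{document}
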